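# Identifying Causal Effects with Latent Variables in Polynomial Time When Only the Response Is Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify the causal effect of each of $p$ variables on a response when the causal graph is unknown, latent confounders may exist, and interventions reveal only the response. Existing methods compare an experiment with exponentially many candidate effects, and they cover only covariate adjustment. We show that this search can be avoided. Matching one experiment to an adjustment set is NP-hard in the worst case. However, for almost every parameter, $p$ experiments, one per variable at a single value, can be decoded together with $O(p^3)$ comparisons. This decides whether all interventional distributions of the ancestors of the response are identifiable in the true graph. If they are, it recovers all of them and the causal graph on those ancestors, including its confounding edges. If $k$ variables violate the identifiability condition, $p^{O(k)}$ comparisons give the effects of all the others. We complement these results with lower bounds on both experiments and comparisons.

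## 1 Introduction

Many decisions depend on how one outcome reacts to each available action. A manufacturer, for instance, may control dozens of settings and care only about the yield. With $p$ settings of $d$ values each, direct experimentation takes $pd$ trials. Production records could replace most of these trials if the causal graph were known. Usually it is unknown, some common causes are unrecorded, and a trial reports nothing but the yield.

Wang and Zhou [1] formulated this problem, called *target effect identification*, in the presence of latent confounders. Their method ACIC first learns a Markov equivalence class by FCI [2]. In each round it intervenes on a variable, lists the back-door effects that the class allows, and keeps the one that agrees with the experiment. A round costs $O(3^p)$ on a complete graph, and they ask whether this cost can be lowered. Later methods for listing effects [3, 4] remain exponential. This is unavoidable for listing, since there can be $2^{p-1}$ candidates.

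We show that the list is unnecessary. Once every variable has been tested at one value, the results can be read in reverse causal order, and each step then has only polynomially many candidates. The order need not be known, because a match certifies that its variable may be taken next. The match also shows to which of the variables already taken it is connected by confounding.

The resulting method is **RIPE**, short for **R**esponse-only **I**dentification by **PE**eling. It needs no equivalence class, and it covers front-door effects, on which ACIC returns "Fail". It makes $O(p^3)$ comparisons on a class of models that strictly contains those where ACIC identifies every effect. On that class, the observational distribution and $p$ experimental means determine the whole causal graph on the ancestors of the response. RIPE always spends one experiment per variable, and we show that spending substantially fewer can force exponentially many comparisons. Proofs and related work are in the appendix.

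## 2 Preliminary

The observed variables are the decision variables $X_1,\dots,X_p$ and the real-valued response $Y$. Their observational distribution $P$ is given. They follow an acyclic causal model with independent latent variables, each of which has no parents and any number of children. The *causal diagram* $G$ contains the directed edges between observed variables, and an edge $U\leftrightarrow W$ whenever $U$ and $W$ share a latent parent. Every variable counts as its own ancestor.

We treat two classes of models.

- *Finite models.* Every observed or latent variable has finitely many values, at least two. All probability tables are positive.
- *Gaussian models.* All equations are linear, with independent centered Gaussian noises of positive variance.

"Almost every" refers to Lebesgue measure on the tables, or on the coefficients and variances. The learner knows nothing about the latent variables.

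The *effect curve* of $X$ is $\mu_X(x)=\mathbb E[Y\mid do(X=x)]$. For each decision variable $X$ we fix one value $x^\circ$ in advance, nonzero in the Gaussian case. The experiment on $X$ returns $r_X=\mu_X(x^\circ)$.

A *comparison* evaluates one candidate effect from $P$ and checks it against an experimental result. As in [1], we measure complexity by the number of candidates. Sums over values are integrals in the Gaussian case.

Let $\mathbf A=\mathrm{An}(Y)$, and let $G_{\mathbf A}$ be the induced diagram. Variables outside $\mathbf A$ have no effect on $\mathbf A$, so children and paths are taken in $G_{\mathbf A}$ unless stated otherwise. A *district* is a connected component of its bidirected edges.

For $\mathbf C\subseteq\mathbf A$, the distribution of $\mathbf C$ under an intervention on $\mathbf A\setminus\mathbf C$ is
$$Q[\mathbf C]=\sum_{\ell}P(\ell)\prod_{W\in\mathbf C}P(w\mid \mathrm{pa}(W),\ell),$$
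where $\ell$ ranges over latent values. Different districts share no latent variable. Also, a variable with no child in its district $\mathbf S$ occurs in only one factor of $Q[\mathbf S]$. Hence
$$Q[\mathbf C]=\prod_{\mathbf S}Q[\mathbf C\cap\mathbf S],\qquad Q[\mathbf S\setminus\mathbf I]=\sum_{\mathbf i}Q[\mathbf S]\quad\text{if no member of }\mathbf I\subseteq\mathbf S\text{ has a child in }\mathbf S. \tag{1}$$

**Definition 1** (Obstructed variable). A variable $X\in\mathbf A$ is *obstructed* if it has a child in its own district. We write $\mathbf K$ for the set of obstructed variables and $k=|\mathbf K|$.

**Proposition 1** (Tian and Pearl [5]). *Fix a causal order of $G_{\mathbf A}$, and let $\mathrm{pre}(W)$ be the set of predecessors of $W$. Every district satisfies*
$$Q[\mathbf S]=\prod_{W\in\mathbf S}P(w\mid\mathrm{pre}(W)). \tag{2}$$
*Moreover, the distribution of $\mathbf A\setminus\{X\}$ under $do(X)$ is nonparametrically identifiable in $G_{\mathbf A}$ if and only if $X$ is not obstructed.*

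By Prop. 1 and (1), $k=0$ holds exactly when someone who knows the diagram can identify every interventional distribution on $\mathbf A$. Unobstructed variables are also called primal fixable [6].

**Proposition 2.** *An obstructed variable has no valid adjustment set for its effect on $Y$.*

Thus $k$ is at most the number of variables on which the generalized back-door criterion of [1] fails. The front-door diagram shows that it can be smaller.

## 3 The Proposed Approach

### 3.1 Matching one experiment at a time

The direct approach, used in Eq. (3) of [1], searches for an adjustment set that reproduces the latest experiment. For a set $\mathbf Z$, write
$$f_{\mathbf Z}=\sum_{\mathbf z}P(\mathbf z)\,\mathbb E[Y\mid X=x^\circ,\mathbf z].$$
This search is hard whether or not it lists the candidates.

**Theorem 3.** *Given a formula for a positive distribution $P$, a number $r$, and a gap $\gamma\ge1/\mathrm{poly}(p)$, it is NP-hard to distinguish the following cases:*

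1. *$r=\mu_X(x^\circ)$ in some model without latent variables whose observational distribution is $P$;*
2. *$|f_{\mathbf Z}-r|\ge\gamma$ for every set $\mathbf Z$ of other decision variables.*

*Under the strong exponential time hypothesis [7], no algorithm does so in time $2^{(1-\varepsilon)p}$ times a polynomial in the input size, for any $\varepsilon>0$.*

We therefore collect all $p$ results first and decode them together.

### 3.2 The candidate effects

RIPE removes the variables of $\mathbf A$ one at a time, starting with $Y$.

**Definition 2** (State). A *state* consists of the list $\mathbf T$ of removed variables, the remaining set $\mathbf B=\mathbf A\setminus\mathbf T$, and a partition $\Pi$ of $\mathbf T$. For $W\in\mathbf T$, let $\mathrm{pre}(W)$ be the set that remained just after $W$ was removed. The state is *correct* if

1. no $W\in\mathbf T$ has a child in $\mathrm{pre}(W)$, and
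2. the blocks of $\Pi$ are the nonempty intersections of the districts with $\mathbf T$.

In a correct state, $\mathbf B$ is closed under ancestors and $\mathbf T$ is closed under descendants. The set $\mathrm{pre}(W)$ contains the observed parents of $W$ and none of its descendants. A *sink* is a member of $\mathbf B$ with no child in $\mathbf B$.

**Definition 3** (Candidate effect). For $X\in\mathbf B$ and $\mathbf J\subseteq\mathbf T$, let
$$\Phi(X,\mathbf J;x)=\sum_{\mathbf a}y\,P(\mathbf b)\prod_{W\in\mathbf J}P(w\mid\mathrm{pre}(W))\prod_{W\in\mathbf T\setminus\mathbf J}P(w\mid\mathrm{pre}(W))\big|_{X=x}. \tag{3}$$
The notation $|_{X=x}$ replaces the value of $X$ in that factor by $x$.

This is the mean of $Y$ in a forward simulation. First draw $\mathbf B$ from $P$. Then generate the removed variables, showing the drawn value of $X$ to those in $\mathbf J$ and the value $x$ to the others. For $\mathbf J=\emptyset$, it is adjustment for $\mathbf B\setminus\{X\}$.

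**Lemma 4.** *In a correct state, let $X$ be an unobstructed sink with district $\mathbf S$. Then $\mu_X(x)=\Phi(X,\mathbf S\cap\mathbf T;x)$ for every $x$.*

The set $\mathbf S\cap\mathbf T$ is either empty or a block of $\Pi$. So only $|\Pi|+1$ candidates have to be tried for each variable.

### 3.3 Ruling out false matches

Say that $(X,\mathbf J)$ *matches* if $\Phi(X,\mathbf J;x^\circ)=r_X$. The next lemma is the key step. It shows that this single equality constrains both the directed and the bidirected edges at $X$.

**Lemma 5.** *For almost every parameter, the following statements hold.*

1. *A decision variable $X$ belongs to $\mathbf A$ if and only if $r_X\ne\mathbb E[Y]$.*
2. *If $(X,\mathbf J)$ matches in a correct state, then $X$ has no child in $\mathbf B\cup\mathbf J$.*
3. *If $(X,\mathbf J)$ matches in a correct state and the district of $X$ meets $\mathbf T$, then that district meets $\mathbf J$.*
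4. *If $(X,\mathbf J)$ matches in any state, then $\mu_X(x)=\Phi(X,\mathbf J;x)$ for every $x$.*

These properties play the role of faithfulness and of Assumption 1 in [1]. We call a parameter *regular* if it has them.

### 3.4 Learning the order and the districts by interventional data

**Algorithm 1** RIPE

**input:** $P$ and the results $r_{X_1},\dots,r_{X_p}$

1. Set $\mathbf B=\{X: r_X\neq\mathbb E[Y]\}$, $\mathbf T=(Y)$ and $\Pi=\{\{Y\}\}$. Give every decision variable outside $\mathbf B$ the constant curve $\mathbb E[Y]$.
2. Repeat:
   - (a) If $(X,\emptyset)$ matches for some $X\in\mathbf B$, record $\Phi(X,\emptyset;\cdot)$ as its curve. Move $X$ to $\mathbf T$ as a new block.
   - (b) Otherwise, if $(X,\mathbf J)$ matches for some $X\in\mathbf B$ and $\mathbf J\in\Pi$, record $\Phi(X,\mathbf J;\cdot)$ as its curve. Move $X$ to $\mathbf T$ and add it to $\mathbf J$.
   - (c) Otherwise, stop.

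**output:** the curves and the final state

Ties are broken in a fixed order. The priority of (a) matters, since a block that is irrelevant to $X$ gives the same candidate as $\emptyset$.

**Lemma 6.** *Suppose the parameter is regular and the state is correct. RIPE removes a variable if and only if there is an unobstructed sink. The removed variable is such a sink, and the new state is correct.*

To get past obstructed variables, we allow a *budget* of $j$ forced moves. When (c) is reached with $\mathbf B\ne\emptyset$ and budget remains, the method branches over all $X\in\mathbf B$ and $\mathbf J\in\Pi\cup\{\emptyset\}$. It moves $X$ to the block $\mathbf J$, or to a new block if $\mathbf J=\emptyset$, without recording a curve. The output collects the curves recorded on all branches.

## 4 Theoretical Results

We first state what the method identifies, and then give lower bounds.

**Theorem 7.** *For every causal diagram and almost every parameter, RIPE uses $p$ experiments and $O(p^3)$ comparisons. It stops with $\mathbf B=\mathrm{An}(\mathbf K)$ and returns the true curve of every decision variable outside this set.*

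*In particular, it stops with $\mathbf B=\emptyset$ if and only if $k=0$. In that case:*

1. *It returns a causal order and the districts of $G_{\mathbf A}$.*
2. *Every interventional distribution on $\mathbf A$, including those of joint interventions, is given by (1) and (2).*
3. *A further $O(p^2)$ equality tests on $P$ recover every directed and bidirected edge of $G_{\mathbf A}$.*

*For Gaussian models, all of this takes $O(p^5)$ arithmetic operations on the covariance matrix and the $p$ results.*

**Theorem 8.** *For every causal diagram and almost every parameter, RIPE with budget $j$ uses the same $p$ experiments and $O(p^{2j+3})$ comparisons. Every curve it returns is true. If $j\ge k$, it returns the curve of every unobstructed decision variable, and hence of every one that has an adjustment set.*

If $k$ is unknown, increase $j$ until some branch empties $\mathbf B$. This happens by $j=k$ and leaves at most $k$ variables without a curve. If each has at most $d$ values, testing them directly gives all effects from at most $p+k(d-1)$ experimental settings.

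**Corollary 9.** *Let $Y\in[0,1]$, and let $\gamma$ be the smallest nonzero discrepancy among the comparisons of the exact run. Suppose that the candidates, including $\mathbb E[Y]$, are computed within $\gamma/4$. Declare a match when the estimated discrepancy is below $\gamma/2$. Then $\lceil8\gamma^{-2}\log(2p/\delta)\rceil$ units per experiment reproduce the exact run with probability at least $1-\delta$.*

With budget zero, this margin concerns only $O(p^3)$ comparisons. By contrast, among $2^{p-1}$ candidate means in $[0,1]$, at most $1+1/\gamma$ can be at distance $\gamma$ or more from all the others.

For the lower bounds, all observed variables are binary and each experiment targets one variable. A deterministic strategy is *correct* on a diagram if, for almost every parameter, it returns no false curve and reports "Fail" only for obstructed variables.

**Proposition 10.** *A strategy that is correct on every diagram must intervene on all $p$ variables for almost every parameter of a complete DAG with $Y$ last. This holds even if an experiment reveals the joint distribution of all observed variables at both values of its target.*

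So in the worst case, observing one mean of the response costs no more experiments than observing everything.

A *comparison strategy* is a finite decision tree with three kinds of steps:

- performing an experiment;
- testing, for free, whether $\psi(P)=0$;
- testing, at the cost of one comparison, whether an experimental mean equals $\psi(P)$.

Here $\psi$ is any rational function, and the returned curves are rational functions of $P$. With exact data, both ACIC and RIPE are of this form.

**Theorem 11.** *Let $p\ge3$.*

1. *For $1\le k<p$, a comparison strategy that is correct on all diagrams with $k$ obstructed variables needs at least $\binom pk-1$ comparisons in the worst case. This holds for any number of experiments.*
2. *For $1\le t\le p-2$, there is a family of diagrams with $k=0$ that has the following two properties. Some comparison strategy that is correct on every diagram uses only $t+1$ experiments on the family. Every comparison strategy that is correct on the family and uses at most $m$ experiments on it needs at least $\binom{p-1-m}{t}-1$ comparisons.*

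Theorem 8 and part 1 give comparison complexity $p^{\Theta(k)}$ for $1\le k\le p^{1-\varepsilon}$. In part 2, take $t=\lceil\log_2p\rceil$. Then $O(\log p)$ experiments suffice with unlimited search, whereas polynomially many comparisons require $p-O(\log p)$ experiments.

| Method | Latent confounders | Effects covered | Needs an equivalence class | Cost |
|---|---|---|---|---|
| ACI [8] | no | back-door | yes | exponential per round |
| ACIC [1] | yes | back-door | yes | $O(3^p)$ per round on complete graphs |
| RIPE, budget $k$ | yes | all unobstructed | no | $O(p^{2k+3})$ in total |

Table 1: Methods for target effect identification from the response alone.

## 5 Conclusion

Suppose that a known diagram would identify the interventional distributions of the ancestors of the response. Then, generically, one experimental mean per variable can replace that knowledge, at the cost of polynomially many comparisons.

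Three limitations remain. An obstructed variable can still have an identifiable effect on $Y$ alone, and RIPE need not find it. The exponent $2k+3$ may not be optimal. Finally, for finite models we count comparisons, and we do not address the cost of estimating high-dimensional conditionals from observational samples.

## References

[1] T.-Z. Wang and Z.-H. Zhou. Actively identifying causal effects with latent variables given only response variable observable. *NeurIPS*, 2021.

[2] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[3] T.-Z. Wang, T. Qin, and Z.-H. Zhou. Estimating possible causal effects with latent variables via adjustment. *ICML*, 2023.

[4] T.-Z. Wang, L. Tao, and Z.-H. Zhou. New rules for causal identification with background knowledge. arXiv:2407.15259, 2024.

[5] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

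[6] R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 23, 2022.

[7] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[8] T.-Z. Wang, X.-Z. Wu, S.-J. Huang, and Z.-H. Zhou. Cost-effectively identifying causal effects when only response variable is observable. *ICML*, 2020.

[9] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270, 2019.

[10] S. Triantafillou and G. Cooper. Learning adjustment sets from observational and limited experimental data. *AAAI*, 2021.

[11] D. Malinsky and P. Spirtes. Estimating causal effects with ancestral graph Markov models. *PGM*, 2016.

[12] M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

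[13] R. Addanki, S. P. Kasiviswanathan, A. McGregor, and C. Musco. Efficient intervention design for causal discovery with latents. *ICML*, 2020.

[14] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

[15] S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

[16] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[17] F. Freni, L. Henckel, and S. Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.

## Appendix A Proofs for the Results in Sections 2 and 3

### A.1 Proof of Proposition 2

Let $\mathbf Z$ be the set of non-descendants of $X$ in $\mathbf A$. By [9], if any observed set is a valid adjustment set for $X\in\mathbf A$, then $\mathbf Z$ is one. Moreover, a valid set blocks every non-causal path from $X$ to $Y$.

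If $X$ is obstructed, a bidirected path in $G_{\mathbf A}$ joins it to one of its children. Follow this path to the first proper descendant $W$ of $X$, and continue along a directed path from $W$ to $Y$. Every collider on the resulting path is in $\mathbf Z$, and no non-collider is. So this non-causal path is open given $\mathbf Z$. ∎

### A.2 Proof of Theorem 3

Take a CNF formula with $n$ variables and clauses of size at most a constant $q$. For $S\subseteq[n]$, let $F(S)$ count the clauses violated when exactly the variables in $S$ are true. We may assume $F(\emptyset)\ge1$. Expanding each clause gives
$$F(S)=F(\emptyset)+\sum_{c=1}^M s_c\,\mathbf 1\{D_c\subseteq S\},$$
where $s_c=\pm1$, each $D_c$ is nonempty, and $M=\mathrm{poly}(n)$.

The decision variables are $C,Z_1,\dots,Z_n,X$, so $p=n+2$. Let $C=(c,\sigma)$ be uniform on $[M]\times\{\pm1\}$. Let the $Z_j$ be fair signs, independent of each other and of $C$. Put $\chi=\sigma\prod_{j\in D_c}Z_j$. For $x=\pm1$ and $Y\in\{0,1\}$, define
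$$P(x\mid C,Z)=\frac{2+x\chi}{4},\qquad P(x,Y=1\mid C,Z)=\frac{2+x\chi}{8}+\frac{s_c\chi}{16}.$$
This distribution is positive. Take $x^\circ=1$.

If the adjustment set omits $C$, then $\chi$ and $s_c\chi$ have conditional mean zero, and the adjusted value is $1/2$.

Now let the set be $\{C\}\cup Z_S$. A context $c$ with $D_c\not\subseteq S$ again contributes $1/2$. A context with $D_c\subseteq S$ contributes
$$\frac12+s_c\,\mathbb E\frac{\chi}{4(2+\chi)}=\frac12-\frac{s_c}{12}.$$

Set $\gamma=1/(12M)$ and $r=1/2+\gamma F(\emptyset)$. Then $r-f_{\mathbf Z}$ equals $\gamma F(S)$ for $\mathbf Z=\{C\}\cup Z_S$, and equals $\gamma F(\emptyset)$ if $C\notin\mathbf Z$.

If the formula is unsatisfiable, case 2 holds. If $S$ satisfies it, factorize $P$ in the order $C,Z_S,X,Z_{[n]\setminus S},Y$. This model has no latent variables and has $\mu_X(1)=r$, so case 1 holds. The cases are exclusive here: without latent variables, $\mu_X(1)$ is either an adjusted value or $\mathbb E[Y]=1/2\ne r$.

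Taking $q=3$ proves NP-hardness. The stated running time would solve $q$-SAT in time $2^{(1-\varepsilon)n}\mathrm{poly}(n)$ for every $q$, contrary to the hypothesis. ∎

### A.3 Proof of Lemma 4

Choose a causal order of $\mathbf B$ with $X$ last, and follow it by $\mathbf T$ in reverse order of removal. This is a causal order of $G_{\mathbf A}$. By (1), the distribution of $\mathbf A\setminus\{X\}$ under $do(X=x)$ is
$$\Big(\sum_{x'}Q[\mathbf S]\big|_{X=x'}\Big)\prod_{\mathbf S'\ne\mathbf S}Q[\mathbf S']\big|_{X=x}.$$
Substitute (2). The factors of $\mathbf B\setminus\{X\}$ do not involve $X$. Together with the factor of $X$, they multiply to $P(\mathbf b)$ at $X=x'$. The factor of $W\in\mathbf T$ is evaluated at $x'$ if $W\in\mathbf S$, and at $x$ otherwise. Taking the mean of $Y$ gives (3). ∎

### A.4 Proof of Lemma 5

Consider the differences $r_X-\mathbb E[Y]$ and $r_X-\Phi(X,\mathbf J;x^\circ)$, over all states on $\mathbf A$ and all $X$ and $\mathbf J$. They form a finite family of rational functions of the parameter. Outside a null set, such a function vanishes only if it vanishes identically. To rule out an equality, it therefore suffices to find one parameter at which it fails.

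We use parameters at which only a few edges are active. For finite models, split the range of each variable into two nonempty parts, called bit 0 and bit 1. Given its bit, a variable is uniform on that part, and its children read only the bit. Bit 1 of $X$ is $\{x^\circ\}$, and bit 1 of $Y$ is its largest value. A *noisy copy* repeats a bit with probability $3/4$. Variables with no active parent have independent fair bits. All these tables are positive. For Gaussian models, active edges have coefficient one, other edges have coefficient zero, and all noises have variance one.

**Statement 1.** If $X\notin\mathbf A$, then $r_X=\mathbb E[Y]$. Otherwise, activate only a directed path from $X$ to $Y$, using noisy copies. Then $r_X\ne\mathbb E[Y]$.

**Statement 2.** Suppose that $X$ has a child $C\in\mathbf B\cup\mathbf J$. Activate only a directed path $X\to C\to\cdots\to Y$, so that $r_X\neq\mathbb E[Y]$.

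The state is correct, so for each $W\in\mathbf T$ the conditional $P(w\mid\mathrm{pre}(W))$ equals the mechanism of $W$. It involves $X$ only if $W=C$. Since $C\notin\mathbf T\setminus\mathbf J$, the substitution in (3) changes nothing. Hence $\Phi(X,\mathbf J;x^\circ)=\mathbb E[Y]\ne r_X$.

**Statement 3.** Suppose that the district of $X$ meets $\mathbf T$ but not $\mathbf J$. Take a shortest bidirected path from $X$ to $\mathbf T$:
$$X\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_h\leftrightarrow W,\qquad h\ge0.$$
Then each $U_i$ is in $\mathbf B$, and $W\in\mathbf T\setminus\mathbf J$. The edges come from distinct latent variables $L_0,\dots,L_h$, since a repeated one would give a shortcut.

Let each $L_i$ act only on the two ends of its edge. Also activate a directed path from $W$ to $Y$, using noisy copies. This path lies in $\mathbf T$ and is trivial if $W=Y$. No edge out of $X$ is active, so $r_X=\mathbb E[Y]$.

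For each member of $\mathbf T\setminus\{W\}$, the conditional in (3) is its mechanism and does not involve $X$. The conditional of $W$ is $P(w\mid x,\mathbf u)$, where $\mathbf u=(u_1,\dots,u_h)$. As $W\notin\mathbf J$, the simulation gives $W$ the distribution
$$\sum_{\mathbf u}P(\mathbf u)P(w\mid x^\circ,\mathbf u)$$
and passes it along the directed path. It remains to show that this changes the mean of $Y$.

*Finite models.* We work with bits. Let $X$ and $W$ be noisy copies of $L_0$ and $L_h$, and let
$$P(U_i=1\mid L_{i-1},L_i)=\frac{1+L_{i-1}+L_i}{4}.$$
The matrix $M_{\mathbf u}=\big(P(X=a,\mathbf u,W=b)\big)_{a,b\in\{0,1\}}$ equals $2^{-h-1}NR_{u_1}\cdots R_{u_h}N$, where
$$N=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad R_0=\frac14\begin{pmatrix}3&2\\2&1\end{pmatrix},\qquad R_1=\frac14\begin{pmatrix}1&2\\2&3\end{pmatrix}.$$
Both $R_0$ and $R_1$ have negative determinant. Therefore
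$$\Delta_{\mathbf u}:=P(W=1\mid X=1,\mathbf u)-P(W=1\mid\mathbf u)=\frac{\det M_{\mathbf u}}{P(X=1,\mathbf u)\,P(\mathbf u)}$$
is nonzero and has the same sign $(-1)^h$ for every $\mathbf u$. It follows that
$$\Phi(X,\mathbf J;x^\circ)-\mathbb E[Y]=\big(\mathbb E[Y\mid W=1]-\mathbb E[Y\mid W=0]\big)\sum_{\mathbf u}P(\mathbf u)\Delta_{\mathbf u}\ne0.$$

*Gaussian models.* The covariance matrix of $(X,U_1,\dots,U_h,W)$ is tridiagonal, with ones beside the diagonal. The corner entry of its inverse is $\pm1$ divided by its determinant. So $X$ has a nonzero coefficient $\beta$ in the regression of $W$ on $X,U_1,\dots,U_h$. Then $\Phi(X,\mathbf J;x^\circ)=\beta x^\circ\ne0=\mathbb E[Y]$.

**Statement 4.** Outside the null set, a match means that $\mu_X(x^\circ)-\Phi(X,\mathbf J;x^\circ)$ vanishes identically. In a finite model, exchanging the labels $x^\circ$ and $x$ maps the parameter space onto itself. It turns this identity into the identity at $x$. In a Gaussian model, the difference is proportional to $x$, and $x^\circ\ne0$. ∎

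### A.5 Proof of Lemma 6

If there is an unobstructed sink, Lemma 4 provides a match, and a variable is removed.

Conversely, suppose that RIPE uses the match $(X,\mathbf J)$, and let $\mathbf S$ be the district of $X$. By Lemma 5(2), $X$ is a sink and has no child in $\mathbf J$. The set $\mathbf J$ is empty or a block of $\Pi$, so Lemma 5(3) gives
$$\mathbf S\cap\mathbf T=\emptyset\qquad\text{or}\qquad\mathbf S\cap\mathbf T=\mathbf J.$$
In both cases $\mathbf S\subseteq\mathbf B\cup\mathbf J$. Thus $X$ has no child in $\mathbf S$ and is unobstructed.

In step (a) we have $\mathbf S\cap\mathbf T=\emptyset$, so opening a new block is correct. In step (b), $\mathbf S\cap\mathbf T$ cannot be empty, because Lemma 4 would then have triggered step (a). Hence $\mathbf J=\mathbf S\cap\mathbf T$, and adding $X$ to $\mathbf J$ is correct. ∎

## Appendix B Proofs for the Results in Section 4

### B.1 Proof of Theorem 7

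Take a regular parameter. Step 1 finds $\mathbf A$ by Lemma 5(1), and the initial state is correct. By Lemma 6, every later state is correct. The recorded curves are true by Lemma 5(4). There are at most $p+1$ rounds, each with at most $|\mathbf B|(|\Pi|+1)=O(p^2)$ comparisons.

No obstructed variable is removed, and $\mathbf B$ is closed under ancestors. So $\mathrm{An}(\mathbf K)\subseteq\mathbf B$. At termination every sink is obstructed, and every member of $\mathbf B$ is an ancestor of a sink. Hence $\mathbf B=\mathrm{An}(\mathbf K)$.

If $k=0$, the final state gives a causal order and all districts. Then (2) gives every $Q[\mathbf S]$. No district contains a directed edge, so (1) gives $Q[\mathbf C]$ for every $\mathbf C\subseteq\mathbf A$.

To find the edges, fix a configuration of $\mathbf A$ and make two tests for each pair $U,W$:

- Declare $U\to W$ if $Q[\{W\}]$ changes when $U$ is set to a second fixed value.
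- Declare $U\leftrightarrow W$ if $Q[\{U,W\}]\ne Q[\{U\}]\,Q[\{W\}]$.

If the edge is absent, equality holds by the definition of $Q$. If it is present, the difference is a nonzero polynomial in the tables, as activating that edge alone shows. So the tests are correct almost everywhere.

In a Gaussian model, $Q[\mathbf S]$ is a Gaussian kernel. Its mean gives the coefficients of the edges into $\mathbf S$. Its off-diagonal covariances are almost everywhere nonzero exactly on the bidirected edges. The $O(p)$ regressions and kernels cost $O(p^3)$ operations each. Each candidate is computed by propagating means in $O(p^2)$ operations. The total is $O(p^5)$. ∎

### B.2 Proofs of Theorem 8 and Corollary 9

Let $p\ge2$. Since $|\mathbf B|+|\Pi|\le p+1$, a forced move has at most $(p+2)^2/4\le p^2$ choices. So there are at most $p^{2j}$ branches, each with $O(p^3)$ comparisons. Lemma 5(4) also applies to incorrect states, so every recorded curve is true.

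When a correct state reaches step (c) with $\mathbf B\neq\emptyset$, all its sinks are obstructed by Lemma 6. One forced move removes such a sink and places it in its true block, which keeps the state correct. The branch that always makes such a move uses exactly $k$ forced moves. It removes every unobstructed member of $\mathbf A\setminus\{Y\}$ by a match. Together with Prop. 2, this proves the theorem.

For the corollary, Hoeffding's inequality and a union bound show that all $p$ empirical means have error below $\gamma/4$ with probability at least $1-\delta$. On that event, each successive comparison has the same answer as in the exact run. ∎

### B.3 Proof of Proposition 10

We first record a construction. Take any positive $P$, factorized along a complete DAG with $Y\in\{0,1\}$ last, and code a decision variable $X$ by $\pm1$. Add a fair latent sign $L$. Replace the mechanisms of $X$ and $Y$ by
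$$P(x\mid\mathrm{pre}(X))+\varepsilon Lx,\qquad P(Y=1\mid\mathrm{pre}(Y))+\varepsilon\Big(L-\frac{\varepsilon x}{P(x\mid\mathrm{pre}(X))}\Big). \tag{4}$$
For small $\varepsilon$ these define positive tables.

The subtracted term is $\mathbb E[L\mid\mathrm{pre}(Y)]$, so the observational distribution is still $P$. Under $do(X=x)$, the sign $L$ has mean zero. Hence $\mu_X(x)$ changes by
$$-\varepsilon^2x\,\mathbb E\big[1/P(x\mid\mathrm{pre}(X))\big]\ne0.$$

Let $H$ be the complete DAG with the extra edge $X\leftrightarrow Y$. Every other decision variable forms its own district. By (1) and (2), experiments on those variables have the same joint distributions under $H$ and under the DAG whenever $P$ is the same. By (4), the two effects of $X$ differ for almost every parameter of $H$.

Suppose that on the DAG the strategy skips $X$, and answers correctly, for a non-null set $E$ of distributions. Consider the map from the parameters of $H$ to $P$. Over each positive $P$, it is a submersion at the point where $L$ is inactive, because the DAG tables alone are coordinates for $P$. So the preimage of $E$ is non-null.

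On that preimage the strategy sees the same data and returns the curve from the DAG. This curve is false almost everywhere, contradicting correctness on $H$. ∎

### B.4 Proof of Theorem 11

A finite tree contains finitely many tests. So for almost every parameter, each test succeeds exactly when it is an identity of the model.

Also, distinct sets $\mathbf Z$ give distinct functions $f_{\mathbf Z}$, at either value of $X$. To see this, let a variable in the symmetric difference confound $X$ and $Y$, and make all other variables independent.

**Part 1.** For each set $\mathbf K$ of $k$ decision variables, define $G_{\mathbf K}$ as follows.

- The other decision variables share one latent parent with $2^{p-k}$ values. They are parents of every member of $\mathbf K\cup\{Y\}$.
- The set $\mathbf K\cup\{Y\}$ carries a complete DAG with $Y$ last.
- Each member of $\mathbf K$ shares a latent parent with $Y$.

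The obstructed set is exactly $\mathbf K$. Every positive $P$ arises from $G_{\mathbf K}$. Indeed, the variables outside $\mathbf K\cup\{Y\}$ can copy the coordinates of their latent parent with sufficiently small noise, and the remaining conditionals are unrestricted. Thus the free tests have the same answers for all $\mathbf K$.

For $X\in\mathbf K$, construction (4) changes the effect while keeping any given $P$. So no rational function of $P$ equals that effect. For $X\notin\mathbf K$, the effect is obtained by adjusting for all other decision variables outside $\mathbf K$. Therefore each comparison succeeds for at most one $\mathbf K$.

Answer "no" to every comparison. After at most $\binom pk-2$ comparisons, two sets $\mathbf K\ne\mathbf K'$ remain consistent with the answers. A variable in $\mathbf K'\setminus\mathbf K$ must receive a curve under $G_{\mathbf K}$, and every such curve is false under $G_{\mathbf K'}$. So the strategy cannot yet stop.

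**Part 2: the family.** The decision variables are $X,Z_1,\dots,Z_{p-1}$. For each $S\subseteq[p-1]$ of size $t$, the diagram $G_S$ has

- the edge $X\to Y$;
- the edges $Z_j\to X$ and $Z_j\to Y$ for $j\in S$;
- the edges $X\leftrightarrow Z_j\leftrightarrow Y$, each with its own binary latent variable, for $j\notin S$.

Here $\mathbf A=Z_S\cup\{X,Y\}$, $k=0$, and $r_X=f_{Z_S}$.

Let $\mathcal P$ be the set of positive distributions in which the $Z_j$ are mutually independent. Each $G_S$ produces a subset of $\mathcal P$, and this subset has nonempty interior. To check this, start from the parameter at which

- $X$, $Y$, the latent variables and the members of $Z_S$ are independent fair bits, and
- every other $Z_j$ is a noisy copy of one of its two latent parents, chosen by a fair coin.

The channel from $Z_j$ to either latent parent is an invertible $2\times2$ matrix. So varying the tables of $X$ and $Y$ moves $P(x\mid\mathbf z)$ and $P(y\mid x,\mathbf z)$ in every direction. The marginals of the $Z_j$ can also be varied freely. The derivative is therefore onto.

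It follows that all $G_S$ satisfy the same rational identities in $P$. The functions $f_{Z_S}$ remain distinct on $\mathcal P$, since the example that separates them lies in $\mathcal P$.

**Part 2: the lower bound.** Answer comparisons for each tested $Z_j$ as if its effect were $\mathbb E[Y]$. Answer "no" to every comparison for $X$. At least $\binom{p-1-m}{t}$ sets $S$ avoid the tested variables, and each comparison for $X$ excludes at most one of them.

After at most $\binom{p-1-m}{t}-2$ comparisons, two sets $S\ne S'$ remain. For $j\in S\setminus S'$, the curve of $Z_j$ is $\mathbb E[Y\mid z_j]$ under $G_S$ and $\mathbb E[Y]$ under $G_{S'}$. These functions differ on $\mathcal P$, so the strategy cannot yet stop.

**Part 2: a strategy with $t+1$ experiments.** Intervene on $X$ and check that

- the $Z_j$ are pairwise independent, and each is dependent on $X$;
- the numbers $f_{Z_S}$, for $S\subseteq[p-1]$, are distinct and differ from $\mathbb E[Y]$;
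- $r_X=f_{Z_S}$ for some $S$.

The checks succeed almost everywhere on the family. If one fails, run RIPE with budget $p$.

Suppose they succeed under an arbitrary diagram. Outside a null set, $r_X=f_{Z_S}$ is then an identity of the model. Also outside a null set, two variables are dependent exactly when they share an ancestor, possibly latent. We show that $\mathbf A=Z_S\cup\{X,Y\}$.

Since $r_X\ne\mathbb E[Y]$, the variable $X$ is an ancestor of $Y$. No two of the $Z_j$ share an ancestor, while each shares one with $X$. As $p\ge3$, no $Z_j$ can descend from $X$. So $\mathbf A=Z_{S'}\cup\{X,Y\}$ for some $S'$, and $Y$ is the only child of $X$.

A bidirected path from $X$ to $Y$ in $G_{\mathbf A}$ can only be $X\leftrightarrow Y$, or $X\leftrightarrow Z_j\leftrightarrow Y$ with $j\in S'$. Each possibility contradicts the identity:

- If $X\leftrightarrow Y$, activate only that edge.
- Otherwise, if the path passes through $Z_j$ with $j\in S$, use the construction for Lemma 5(3) with $h=1$.
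- If it passes through $Z_j$ with $j\notin S$, then $Z_j$ is a parent of $X$ or $Y$. Activate only $X\leftarrow Z_j\leftrightarrow Y$ or $X\leftrightarrow Z_j\to Y$, using noisy copies.

In each case $r_X=\mathbb E[Y]\ne f_{Z_S}$. Thus $X$ and $Y$ lie in different districts. Lemma 4 with $\mathbf T=(Y)$ now gives $r_X=f_{Z_{S'}}$, so $S'=S$.

The strategy has found $\mathbf A$. It tests the members of $Z_S$ and runs RIPE on $\mathbf A$ with budget $p$. By Theorem 8 it is correct on every diagram, and on the family it uses $t+1$ experiments. ∎

## Appendix C Running Example

Let the true diagram be $X\to M\to Y$ with $X\leftrightarrow Y$. It implies no conditional independence, and the back-door criterion fails for $X$. RIPE starts with $\mathbf B=\{X,M\}$ and $\Pi=\{\{Y\}\}$.

In the first round, $X$ cannot match because its child $M$ is in $\mathbf B$. The candidate
$$\Phi(M,\emptyset;m)=\sum_xP(x)\,\mathbb E[Y\mid x,m]$$
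matches, so $M$ is removed as a new block.

In the second round, the candidates $\mathbf J=\emptyset$ and $\mathbf J=\{M\}$ fail for $X$ by Lemma 5(3). The remaining candidate is the front-door formula
$$\Phi(X,\{Y\};x)=\sum_mP(m\mid x)\sum_{x'}P(x')\,\mathbb E[Y\mid x',m].$$
It matches, and $X$ joins the block of $Y$. Two experimental means have revealed the causal order, the confounding, and both effect curves.

## Appendix D Related Work

Learning from experiments that reveal only the response is due to Wang et al. [8] without latent confounders, and to Wang and Zhou [1] with them. We take from these works the idea of matching observational formulas to experiments. Triantafillou and Cooper [10] score adjustment sets against limited experimental data. The methods of [11, 3, 4] list the adjustment effects allowed by an equivalence class. All of these face exponentially many sets in the worst case.

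Kocaoglu et al. [12] and Addanki et al. [13] recover diagrams with latent variables without an identifiability condition. They intervene on many variables at once and observe all measured variables.

Formula (3) is a rearrangement of the identification formula of Tian and Pearl [5]; see also [6]. Removing sinks or other removable variables one at a time is a familiar device in observational causal discovery [14, 15]. The null-set argument follows the usual proof that faithfulness is generic [16], and Freni et al. [17] study the verification of a proposed formula in a known graph. The new step here is that one matched mean certifies a sink and determines its district, which keeps the candidate lists short.
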